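# Posterior Draws Are a Universal Message for Robust and Parallel Bayesian Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer Bayesian methods split the data among $R$ machines, sample each subset posterior and combine the results. We determine how much can be lost by sending posterior draws instead of messages designed for the problem. For every model and prior, $m$ draws per machine match the Bayes risk, under any loss in $[0,1]$, of every one-round procedure that sends $b$ nats per machine, up to $\sqrt{Rb/(2m)}$. This order is exact. Under a suitable working prior, the draws also inherit the frequentist accuracy, exponential concentration and robustness of any robust procedure. The tolerated fraction of corrupted machines drops by $\sqrt{b/(2m)}$, whatever $R$ is, and this constant is sharp. If the machines repeatedly publish draws from their current posteriors, they simulate every fully interactive procedure with polynomial overhead. None of these bounds depends on the dimension, the number of candidate models or the shape of the posterior. Universality fails if one reports only model probabilities, raises the likelihood to a power, or combines the draws without using the model.

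## 1. INTRODUCTION

When data are spread over many machines, some of which hold corrupted records, the choice among candidate models has to be made from short reports. A standard example is variable selection in the normal linear model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),\tag{1}$$

with $N$ observations and $p$ predictors. There are $2^p$ candidate models, and a single subset may give the true one an exponentially small posterior probability.

Zhang, Lam and Lin [1], building on [2, 3], take the geometric median of the subset posterior model probabilities. They prove exponential concentration and robustness when each subset posterior already concentrates on the true model. Other methods average the draws [4], form Wasserstein barycenters [5] or multiply density estimates [6]. Their agreement with the full-data posterior rests on approximate normality or on density estimation, and the number of draws can be exponential in the dimension [7].

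Behind these methods lies the question of whether local Bayesian inference is a good way to communicate at all. A competitor may tailor the messages to the model and the loss, sending gradients, sketches or votes, and may use many rounds. We show that posterior draws keep up with every such competitor. Theorem 1 treats one round, Theorem 2 adds frequentist and robustness guarantees, and Theorem 3 treats arbitrary interaction. Theorem 4 shows that the first two results are sharp. Theorem 5 shows that three common modifications, all used in [1], destroy the property.

The closest earlier result is due to Bhaduri, Bhattacharyya, Barber and Janson [8], who use posterior draws as an approximately sufficient statistic for goodness-of-fit testing. We use their conditional law for regenerating data. Their bound covers all statistics of the data, but contains a $\chi^2$ divergence between posteriors that can be exponentially large in the dimension. Ours covers all short messages and contains no model-dependent quantity. Aaronson [9] and Kong and Schoenebeck [10] study agents who announce beliefs. The latter prove that conditionally independent information is then aggregated, with a discretized protocol for binary events. Whether a task-independent protocol can be optimal is discussed in [11], and robust tests of two hypotheses from short messages are constructed in [12].

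Several of our tools are known. Lemma 1 is the chain-rule argument of pinning lemmas [13, 14] and Bayesian excess risk bounds [15, 16], with the roles of data and parameter exchanged. Posterior replicas also appear in a memory lower bound for Gaussian regression [17]. Subadditivity under conditional independence and an information potential across rounds are used in [10], and the product form of transcript probabilities is standard [18]. To our knowledge, the universality theorems and their converses are new.

## 2. BAYESIAN MODEL SELECTION WITH DIVIDED DATA

Let $\theta\in\Theta$ consist of a model index and the parameters of that model, and let $\Pi$ be its prior. Given $\theta$, the subsets $Z_1,\ldots,Z_R$ are independent with laws $P_{1,\theta},\ldots,P_{R,\theta}$. All spaces are standard Borel. We assume nothing else, so the models may be nested, singular or infinite-dimensional. In (1), $Z_j=Y_{(j)}$ holds $s=N/R$ responses with a known design $X_{(j)}$.

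We write $\mathcal L$ for a law under the joint Bayesian model and $\mathcal L_\theta$ for a law at a fixed $\theta$. Total variation, Kullback–Leibler divergence and mutual information are denoted by TV, KL and $I$. Logarithms are natural, so Pinsker's inequality reads $\mathrm{TV}^2\le \mathrm{KL}/2$.

In a **one-round procedure**, machine $j$ generates a message $W_j$ from $Z_j$ by a Markov kernel $f_j$. An aggregator then maps $W=(W_1,\ldots,W_R)$ to an output. The **cost** of the procedure is

$$b=\frac1R\sum_{j=1}^R b_j,\qquad b_j=I(Z_j;W_j\mid\theta).$$

A message with at most $e^b$ possible values has cost at most $b$ under every prior. Shared randomness can be handled by conditioning on it.

Let $G_\theta$ be the set of outputs that are acceptable at $\theta$, such as the probability vectors close to the point mass on the true model. A procedure is **$(\nu,\delta)$-robust at $\theta$** if, on an event of probability at least $1-\delta$ under $\theta$, its output stays in $G_\theta$ under every replacement of at most $\nu R$ messages. This covers arbitrary outliers in $\nu R$ subsets, as in [1]. It also covers faulty machines that see all the data and all the randomization.

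In an **interactive procedure**, the machines write bits on a public board. The bits already written determine who writes next. That machine's bit may depend on the board, its own data and its private randomness. If each machine writes at most $\ell$ bits, the cost is $b=\ell\log2$. The output is a function of the transcript, which we again call $W$. There is no other restriction on the number of rounds.

## 3. DIVIDE-AND-CONQUER BY POSTERIOR DRAWS

Each machine runs ordinary Bayesian inference, with the likelihood unpowered. The center turns the draws into synthetic subsets.

**Algorithm 1.** Independently for $j=1,\ldots,R$:

1. Machine $j$ sends $D_j=(\theta_j^1,\ldots,\theta_j^m)$, drawn independently from $\Pi(\cdot\mid Z_j)$.
2. The center picks $T_j$ uniformly from $\{1,\ldots,m\}$ and keeps $C_j=(T_j,\theta_j^1,\ldots,\theta_j^{T_j})$.
3. The center samples $Z_j'$ from $\mathcal L(Z_j\mid C_j)$.

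If $P_{j,\theta}$ has density $p_{j,\theta}$, with prior predictive density $\bar p_j$, the density in step 3 is proportional to

$$\bar p_j(z)\prod_{i\le T_j}\frac{p_{j,\theta_j^i}(z)}{\bar p_j(z)}.$$

The center can now run any procedure on $Z'=(Z_1',\ldots,Z_R')$ in place of $Z$. We denote the resulting messages or transcript by $W'$. The machines need not know which procedure will be used. We fix everywhere-defined versions of all conditional laws, so the algorithm also accepts corrupted input.

The multi-round version uses the posterior given everything published so far.

**Algorithm 2.** Start with the empty history $H_0$.

1. In round $n=1,\ldots,r$, each machine $j$ publishes $m$ independent draws from $\Pi(\cdot\mid Z_j,H_{n-1})$. Appending them to $H_{n-1}$ gives $H_n$.
2. The center picks $n$ uniformly from $\{1,\ldots,r\}$. It applies steps 2 and 3 of Algorithm 1 to the draws of round $n$, with all laws conditioned on $H_{n-1}$.

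## 4. UNIVERSALITY, CONCENTRATION AND ROBUSTNESS

We begin with the Bayesian guarantee.

**Theorem 1 (One-Round Universality).** *For every model, every prior and every one-round procedure of cost $b$, Algorithm 1 satisfies the following.*

1. *We have*
$$\mathrm{KL}\big(\mathcal L(\theta,W)\,\|\,\mathcal L(\theta,W')\big)=\sum_{j=1}^R\int \mathrm{KL}\big(\mathcal L_\theta(W_j)\,\|\,\mathcal L_\theta(W_j')\big)\,\Pi(d\theta)\le\frac{Rb}{m}.\tag{2}$$
*Hence, for every loss with values in $[0,1]$, using $Z'$ in place of $Z$ changes the Bayes risk by at most $\sqrt{Rb/(2m)}$.*

2. *For every approximate posterior $\hat\Pi(\cdot\mid W)$ computed from the messages,*
$$E\,\mathrm{KL}\big(\Pi(\cdot\mid Z)\,\|\,\Pi(\cdot\mid D)\big)\le E\,\mathrm{KL}\big(\Pi(\cdot\mid Z)\,\|\,\hat\Pi(\cdot\mid W)\big)+\frac{Rb}{m}.\tag{3}$$

Result 2 is an oracle inequality. If any short summary recovers the full-data posterior, then the draws recover it too, and nobody has to identify the summary. The reason is that the true parameter is exchangeable with the draws.

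**Lemma 1.** *For every message kernel $f_j$, we have $I(\theta;W_j\mid C_j)\le I(Z_j;W_j\mid\theta)/m$.*

**Proof of Lemma 1.** Drop the index $j$ and add one more draw $\theta^{m+1}$. Given $Z$, the variables $\theta,\theta^1,\ldots,\theta^{m+1}$ are i.i.d. and independent of $W$. By this symmetry, the chain rule and data processing,

$$
\begin{aligned}
m\,I(\theta;W\mid C)&=\sum_{t=1}^m I(\theta^{t+1};W\mid\theta^1,\ldots,\theta^t)\\
&=I(\theta^2,\ldots,\theta^{m+1};W\mid\theta^1)\le I(Z;W\mid\theta^1)=I(Z;W\mid\theta).\qquad\square
\end{aligned}
$$

**Proof of Theorem 1.**

*Proof of 1.* Given $(\theta,C)$, the $W_j$ are independent with laws $\mathcal L(W_j\mid\theta,C_j)$, and the $W_j'$ are independent with laws $\mathcal L(W_j\mid C_j)$. Lemma 1 therefore gives

$$\mathrm{KL}\big(\mathcal L(\theta,C,W)\,\|\,\mathcal L(\theta,C,W')\big)=\sum_j I(\theta;W_j\mid C_j)\le\frac{Rb}{m}.\tag{4}$$

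Discarding $C$ gives the inequality in (2). The equality holds because both message vectors have independent coordinates given $\theta$. Pinsker's inequality gives the risk bound.

*Proof of 2.* If $U$ is generated from $Z$ by a kernel, then

$$I(\theta;Z\mid U)=\min_Q E\,\mathrm{KL}\big(\Pi(\cdot\mid Z)\,\|\,Q(\cdot\mid U)\big),$$

and the minimum is attained at $\Pi(\cdot\mid U)$. In particular, this quantity cannot decrease when $U$ is processed further. Thus the left side of (3) is

$$I(\theta;Z\mid D)\le I(\theta;Z\mid C)=I(\theta;Z\mid W,C)+I(\theta;W\mid C).$$

The first term on the right is at most the first term on the right of (3). The second is the minimum over kernels $Q$ of $E\,\mathrm{KL}(\mathcal L(W\mid\theta,C)\,\|\,Q(\cdot\mid C))$, so it is at most the left side of (4). $\square$

We next fix the true parameter. A robust procedure can treat simulation errors as a few more corrupted machines, which removes the factor $R$. As in [1], write

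$$\psi(\alpha,\eta)=\alpha\log\frac\alpha\eta+(1-\alpha)\log\frac{1-\alpha}{1-\eta}.$$

We call $\mathcal S\subseteq\Theta$ *totally bounded* if it has finite covering numbers under $\max_j\mathrm{TV}(P_{j,\theta},P_{j,\theta'})$. The size of these numbers plays no role.

**Theorem 2 (Concentration and Robustness).** *Consider a one-round procedure whose messages take at most $e^b$ values each. Let $\mathcal S$ be totally bounded and let $\eta>\sqrt{b/(2m)}$.*

1. *There is a finitely supported working prior $\mu$ such that Algorithm 1, run with $\mu$, satisfies*
$$\frac1R\sum_{j=1}^R\mathrm{TV}\big(\mathcal L_\theta(W_j),\mathcal L_\theta(W_j')\big)\le\eta\tag{5}$$
*for every $\theta\in\mathcal S$. If it is run with an arbitrary prior $\Pi$, then (5) holds outside a subset of $\Theta$ of $\Pi$-probability at most $b/(2m\eta^2)$.*

2. *Suppose that (5) holds at $\theta$, that the procedure is $(\nu,\delta)$-robust at $\theta$, and that $\eta<\alpha\le\nu<1$. Then its simulation, whose messages are the draws $D_j$, is*
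$$\big(\nu-\alpha,\ \delta+e^{-R\psi(\alpha,\eta)}\big)\text{-robust at }\theta.$$

Thus $O(b)$ draws per machine match the accuracy of any procedure that tolerates a fixed fraction of corrupted machines, with nearly the same fraction. If $\Theta$ is finite, a draw costs at most $\log|\Theta|$. Posterior sampling is then communication-optimal among such procedures up to a factor $O(\log|\Theta|)$, in every model.

Inexact sampling is harmless here. If each machine's output is within total variation $\tau$ of $m$ exact draws, one adds $\tau$ to $\eta$.

**Proof of Theorem 2.**

*Proof of 1.* Let $e_\theta$ be the left side of (5). Under any prior, (2) and the inequalities of Pinsker and Jensen show that the prior mean of $e_\theta^2$ is at most $b/(2m)$. Markov's inequality gives the second assertion.

For the first, fix $\zeta\in(0,1)$ and a finite $\zeta$-net $\mathcal S_0$ of $\mathcal S$. For $\rho$ in the probability simplex on $\mathcal S_0$, put

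$$\mu_\rho=(1-\zeta)\rho+\zeta\,\mathrm{Uniform}(\mathcal S_0).$$

Let $e(\rho)=(e_\theta(\rho))_{\theta\in\mathcal S_0}$ be the errors when the algorithm uses $\mu_\rho$. The preceding bound gives

$$\langle\rho,e(\rho)\rangle\le\frac{\sqrt{b/(2m)}}{1-\zeta}\quad\text{for every }\rho.\tag{6}$$

The map $e$ is continuous. Indeed, suppose that $\mu_{\rho'}/\mu_\rho\in[c^{-1},c]$. Then the posteriors change by a factor of at most $c^2$, the law of $(Z_j,C_j)$ by at most $c^{2m+1}$, and $\mathcal L(Z_j\mid C_j)$ by at most $c^{4m+2}$. So $\mathcal L_\theta(Z_j')$ changes by a factor of at most $c^{6m+2}$ for $\theta\in\mathcal S_0$. The weights of $\mu_\rho$ are bounded below, so we may take $c\to1$ as $\rho'\to\rho$.

We now use the standard fixed-point argument for variational inequalities. By Brouwer's theorem, some $\rho^*$ equals the Euclidean projection of $\rho^*+e(\rho^*)$ onto the simplex. Hence $\langle\rho-\rho^*,e(\rho^*)\rangle\le0$ for all $\rho$. Taking $\rho$ to be a point mass shows that every $e_\theta(\rho^*)$, $\theta\in\mathcal S_0$, is at most the right side of (6).

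With $\mu=\mu_{\rho^*}$ fixed, both $W_j$ and $W_j'$ are generated from $Z_j$ by kernels that do not depend on $\theta$. Passing from the net to $\mathcal S$ therefore adds at most $2\zeta$. For small $\zeta$ we obtain (5).

*Proof of 2.* Under $\theta$, both $W$ and $W'$ have independent coordinates. Couple $W_j$ and $W_j'$ maximally, independently over $j$, and give the aggregator the same randomness in both runs. The number of disagreements is a sum of independent Bernoulli variables with mean at most $\eta R$. By Hoeffding's inequality [19, Theorem 1], it exceeds $\alpha R$ with probability at most $e^{-R\psi(\alpha,\eta)}$.

Replacing $D_j$ affects only $W_j'$. Outside the exceptional event, any replacement of at most $(\nu-\alpha)R$ of the $D_j$ thus yields a message vector that differs from $W$ in at most $\nu R$ places. The robustness of the original procedure completes the proof. $\square$

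Interaction is harder to simulate. A reply may depend on earlier messages that are themselves correlated with $\theta$, and this breaks the symmetry used in Lemma 1. Nor can one proceed message by message, because a simulated early message need not agree with the data that the machine holds. Nevertheless, one scheme suffices for all interactive procedures.

**Theorem 3 (Interactive Universality).** *For every model, every prior and every interactive procedure of cost $b$, Algorithm 2 satisfies*

$$\mathrm{TV}\big(\mathcal L(\theta,W),\mathcal L(\theta,W')\big)\le15\left(\frac{R^2b}{m}\right)^{1/3}+\left(\frac{2Rb}{r}\right)^{1/2}.$$

So $O(Rb/\varepsilon^2)$ rounds of $O(R^2b/\varepsilon^3)$ draws per machine match, within $\varepsilon$, the Bayes risk of every such procedure under every loss in $[0,1]$. The proof is in the Appendix. It shows that each round either reveals information about the competitor's transcript or permits simulating the whole transcript. The first case cannot occur often, since the transcript is short.

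For the lower bounds we use a perturbation family of the kind in [20]. Let $\theta$ be uniform on $\{-1,1\}^L$. Each subset is one pair $Z=(U,Y)$, with $U$ uniform on $\{1,\ldots,L\}$ and

$$P_\theta(Y=y\mid U=u)=\frac{1+hy\theta_u}{2},\qquad y=\pm1.\tag{7}$$

The task is to screen out half of the $2^L$ models. An output is a set containing exactly one member of each pair $\{\theta,-\theta\}$, and it is acceptable if it contains the truth. The message $W_j=Z_j$ takes $e^b$ values, where $b=\log(2L)$.

**Theorem 4 (Sharpness).** *In model (7), the following hold for every working prior and every way of aggregating $m$ draws per machine.*

1. *There is a universal $c>0$ such that, for all $L,R,m$ and a suitable $h=h(L,R,m)$, the Bayes error probability from the draws exceeds the optimal one from $W$ by at least $c\min\{1,\sqrt{Rb/m}\}$.*

2. *Let $0<\varepsilon<1/3$ and $\nu_0=\sqrt{b/(2m)}$. Suppose that $b$ and $m/b$ exceed a constant depending only on $\varepsilon$. Then there are $h$ and $c'>0$, not depending on $R$, such that some aggregator of $W$ is $((1-2\varepsilon)\nu_0,e^{-c'R})$-robust at every $\theta$, while no aggregator of the draws is $(\varepsilon\nu_0,1/4)$-robust at every $\theta$.*

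The proof is in the Appendix. Result 1 matches Theorem 1 in all three parameters. Result 2 shows that Theorem 2 becomes false if $\sqrt{b/(2m)}$ is multiplied by any constant below one.

## 5. EXAMPLES AND COUNTEREXAMPLES

Our first example is Bayesian model averaging in (1), with $\sigma$ known, arbitrary designs and an arbitrary prior. Let $W_j$ be the projection of $Y_{(j)}+\sigma\sqrt\tau\,\xi_j$ onto the column space of $X_{(j)}$, where the $\xi_j$ are independent standard normal vectors. Its cost is at most $\frac p2\log(1+1/\tau)$.

Projecting the stacked messages onto the column space of $X$ gives $\tilde S$, which is the sufficient projection $S$ of $Y$ plus noise of variance $\tau\sigma^2$ per coordinate. The differential entropy of $S$ given $\tilde S$ is at most that of this noise. Given $(\tilde S,\theta)$, the vector $S$ is normal with variance $\tau\sigma^2/(1+\tau)$ per coordinate. Hence $I(\theta;S\mid\tilde S)\le\frac p2\log(1+\tau)$. Taking $\hat\Pi=\Pi(\cdot\mid\tilde S)$ and $\tau=R/m$ in (3) gives

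$$E\,\mathrm{KL}\big(\Pi(\cdot\mid Y)\,\|\,\Pi(\cdot\mid D)\big)\le\frac{Rp}{2m}\left\{1+\log\Big(1+\frac mR\Big)\right\}.$$

So $O(Rp)$ draws per machine recover the posterior over all $2^p$ models and their coefficients to any fixed accuracy. This includes spike and slab priors, collinear designs and $s<p$.

Second, suppose that each observation takes at most $A$ values. Taking $W=Z$ bounds the same divergence by $N\log A/m$, for every model. For graph selection in Ising models on $p$ nodes, the sufficient counts give $Rp(p+1)\log(s+1)/(2m)$.

Third, consider robust selection in (1) with $\sigma$ unknown. Suppose that each $(X_{(j)}^TX_{(j)})^{-1}$ exists and has diagonal entries at most $V/s$. Let each machine send the signs of its least squares coefficients, so $b=p\log2$. Put $t=\sqrt{\log(2p/\delta)/(2R)}$, assume $\nu+t\le1/6$, and include a predictor when its fraction of positive signs differs from $1/2$ by more than $\nu+t$.

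With probability at least $1-\delta$, all $p$ uncorrupted fractions are within $t$ of their means. Since $\Phi(x)-1/2>x/3$ on $(0,1]$, the rule is $(\nu,\delta)$-robust for exact selection whenever every nonzero coefficient satisfies

$$|\beta_i|\ge6\sigma\sqrt V\left(\frac\nu{\sqrt s}+\sqrt{\frac{\log(2p/\delta)}{2N}}\right).$$

By Theorem 2, under a suitable working prior, $m\ge6p/\nu^2$ draws are $(\nu/2,\ \delta+e^{-R\psi(\nu/2,\nu/4)})$-robust at all such $(\beta,\sigma)$ in a given compact subset of $\mathbb R^p\times(0,\infty)$. The models are nested, and no single subset needs to detect any predictor.

Finally, we examine three modifications that are common in this literature. They can work well in particular models, but none is universal.

**Theorem 5 (Failure of Three Modifications).**

1. *For every subset size $s$, there is a two-model problem in which all subset posterior model probabilities equal $1/2$, although messages of cost at most $\log(s+1)$ select the true model with probability tending to one as $R\to\infty$.*

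2. *For every $R$, $m$ and positive $\gamma\ne1$, there are a two-model problem and a prior for which one-bit messages succeed with probability at least $0.99$, while $m$ draws per machine from the posteriors with likelihood raised to the power $\gamma$ succeed with probability at most $0.51$.*

3. *For every $d$, there is a family of two-model problems, with a common parameter space and prior, in which $R=\lceil d\log(100d)\rceil$ messages of cost at most $\log(2d)$ succeed with probability at least $0.99$. Any single aggregator of draws used for the whole family succeeds, in some member, with probability at most $1/2+2(Rm+1)^22^{-d}$.*

In Result 3, Algorithm 1 needs only $m=O(d\log^2d)$ draws. A geometric median under a fixed kernel, a barycenter or a product of density estimates needs exponentially many. The exponential cost there comes from the aggregator, since the draws contain the information.

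**Proof of Theorem 5.**

*Proof of 1.* Let $i\sim\mathrm{Binomial}(s+1,1/2)$, let the observations be Bernoulli with mean $i/(s+1)$, and let the model index be the parity of $i$. The likelihood of a subset is a polynomial $g(i)$ of degree at most $s$, so $\sum_i(-1)^i\binom{s+1}{i}g(i)=0$. The two marginal likelihoods therefore coincide. The subset counts estimate $i$ consistently.

*Proof of 2.* Let $\zeta=0.01$ and $\theta=(k,u)$, with the model index $k$ uniform on $\{0,1\}$ and independent of $u$.

Suppose that $\gamma>1$. Give $u=0$ prior mass $1-\zeta$ and each $u\in\{1,\ldots,L\}$ mass $\zeta/L$. A subset is a pair $(Y,U)$. If $u=0$, then $Y=k$ and $U$ is uniform on $\{1,\ldots,L\}$. Otherwise $Y$ is a fair bit and $U=u$. Reporting $Y$ succeeds with probability at least $0.99$.

The powered posterior gives unnormalized weight $(1-\zeta)L^{-\gamma}/2$ to $(Y,0)$, and weight $\zeta2^{-\gamma}/(2L)$ to each of $(0,U)$ and $(1,U)$. As $L\to\infty$, all $Rm$ draws can thus be coupled, with probability tending to one, to pairs consisting of a fresh fair bit and $U_j$. These pairs are jointly independent of $k$.

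Suppose that $\gamma<1$. Let $u$ be uniform on $\{1,\ldots,L\}$. Let $Z_j=\theta$ with probability $1-\zeta$, and let $Z_j$ be uniform otherwise. Reporting its first coordinate succeeds with probability at least $0.99$. The powered posterior is uniform off $Z_j$, and its mass at $Z_j$ is at most $(2L-1)^{-1}(2L/\zeta)^\gamma\to0$. So the draws are asymptotically independent of $\theta$.

*Proof of 3.* Let $\theta$ be uniform on $\{0,1\}^d$, with model index $\theta_1$. For each permutation $\pi$ of the cube, consider the problem $Z_j=(U_j,\pi(\theta)_{U_j})$, with $U_j$ uniform on $\{1,\ldots,d\}$. The data determine $\theta$ except with probability at most $de^{-R/d}\le0.01$.

Now take $\pi$ uniformly at random. The images under $\pi$ of $\theta$ and of the draws form a tuple of $n=Rm+1$ points whose law does not depend on $\pi$. Each posterior is uniform on $2^{d-1}$ points, so two entries coincide with probability at most $2^{1-d}$. Given that all entries are distinct, $(\theta,D)$ is a uniform tuple of distinct points. Its unconditional law is therefore within $3\binom n22^{-d}$ of that of independent uniform points. Averaging over $\pi$ gives the claim. $\square$

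## 6. CONCLUSION

Draws from ordinary subset posteriors carry the statistical content of any short message, in every model and under every prior. We determined the worst-case loss in Bayes risk up to a constant and the loss in robustness with its exact constant, and we showed that repeated sampling also captures interaction. A problem that needs exponentially many posterior draws therefore needs exponential communication from every distributed method with polynomially many machines.

These results concern information and make no claim about running time. Sampling $Z_j'$ can be expensive, and the working prior in Theorem 2 depends on the procedure and is found by a fixed-point argument. We do not know the best exponents in Theorem 3, or whether that theorem extends to corrupted machines.

## 7. APPENDIX

**Proof of Theorem 3.**

Given $(\theta,H_n)$, the subsets remain independent. This follows by induction: given $(\theta,H_{n-1})$, the pairs consisting of $Z_j$ and machine $j$'s new draws are independent over $j$, and conditioning on their second components preserves independence.

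Conditionally on $H_{n-1}$, round $n$ is therefore an instance of Algorithm 1. Let $D^{(n)}$ be its draws, and let $W$ be the transcript of the competing procedure on the real data. Then

$$\sum_{n=1}^r I(W;D^{(n)}\mid H_{n-1})=I(W;H_r)\le Rb.$$

Apply Lemma 2 below conditionally on $H_{n-1}$. Averaging over $H_{n-1}$ and $n$ with Jensen's inequality gives the theorem. $\square$

**Lemma 2.** *For every interactive procedure of cost $b$, Algorithm 1 satisfies*

$$\mathrm{TV}\big(\mathcal L(\theta,W),\mathcal L(\theta,W')\big)\le15u+\sqrt{2I(W;D)},\qquad u=(R^2b/m)^{1/3}.$$

**Proof of Lemma 2.** We may assume $0<u<1/15$. For a transcript prefix $w$, let $\phi_j(w,z)$ be the probability that machine $j$, holding $z$, writes its bits of $w$ when the other bits are as in $w$. Given $Z$, the prefix $w$ has probability $\prod_j\phi_j(w,Z_j)$.

Let $\tilde C$ be a copy of the whole vector $C$, independent of everything else. Define

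$$a_j(w)=E[\phi_j(w,Z_j)\mid\theta,C_j],\qquad q_j(w)=E[\phi_j(w,Z_j)\mid C_j],$$

and let $\tilde q_j$ be $q_j$ with $\tilde C_j$ in place of $C_j$. Almost surely, $q_j(w)=0$ implies $a_j(w)=0$. Write $a=\prod_ja_j$ and $a_{-j}=\prod_{i\ne j}a_i$, and similarly for $q$ and $\tilde q$.

Any product that takes one of $a_j,q_j,\tilde q_j$ for each $j$ gives the prefix probabilities of a transcript law, since it corresponds to independent inputs. Given $(\theta,C,\tilde C)$, the law $P$ of $W$ is given by $a$, and the law $Q$ of $W'$ is given by $q$. It suffices to bound $E\,\mathrm{TV}(P,Q)$.

*Step 1: one real machine.* At a prefix $w$ where machine $j$ writes next, let $\kappa(w)$ be the KL divergence of the next-bit law $a_j(w\,\cdot)/a_j(w)$ from $q_j(w\,\cdot)/q_j(w)$. By the chain rule, the divergence between the transcript laws $a_j\tilde q_{-j}$ and $q_j\tilde q_{-j}$ is the sum in the following bound:

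$$E\sum_{w:\ j\text{ writes}}a_j(w)\,\tilde q_{-j}(w)\,\kappa(w)\le\frac bm.\tag{8}$$

To prove (8), give the other machines synthetic inputs generated from $\tilde C$. These inputs and those machines' private randomness are independent of $(\theta,Z_j,C_j)$. Once they are fixed, the transcript is a message generated from $Z_j$ with at most $e^b$ values. Lemma 1 applies to it, and joint convexity of KL gives (8).

*Step 2: stopping.* Put $\Lambda=R/u$. Call a prefix $w$

- *high* if $q_{-j}(w)>\Lambda\tilde q_{-j}(w)$ for some $j$;
- *low* if $\tilde q_{-j}(w)>\Lambda q_{-j}(w)$ for some $j$;
- *mismatched* if $a(w)>2q(w)$, or $q_j(w)>2a_j(w)$ for some $j$.

A prefix of any of these kinds is *marked*. Stop the transcript at its first marked prefix, or at its end if there is none. Denote the result by $\hat W$, with laws $\hat P$ and $\hat Q$.

At an unmarked prefix with $a(w)>0$,

$$\frac{a_{-j}}{\tilde q_{-j}}=\frac aq\cdot\frac{q_j}{a_j}\cdot\frac{q_{-j}}{\tilde q_{-j}}\le4\Lambda.$$

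Let $\Delta_j=E_P\log(a_j/q_j)(\hat W)$. This equals the sum of $a(w)\kappa(w)$ over the prefixes before stopping at which $j$ writes. By (8), $\Delta=\mathrm{KL}(\hat P\,\|\,\hat Q)=\sum_j\Delta_j$ satisfies

$$E\Delta\le\frac{4\Lambda Rb}{m}=4u^2,\qquad\text{and so}\qquad E\,\mathrm{TV}(\hat P,\hat Q)\le\sqrt2\,u.\tag{9}$$

*Step 3: mismatched prefixes.* Let $g(y)=y-1-\log y\ge0$. Since $q_ja_{-j}$ and $q$ are transcript laws, the ratios $(q_j/a_j)(\hat W)$ and $(q/a)(\hat W)$ have $P$-mean at most one. Thus

$$E_P\,g\big((q_j/a_j)(\hat W)\big)\le\Delta_j,\qquad E_P\,g\big((q/a)(\hat W)\big)\le\Delta.$$

Markov's inequality gives $P(\hat W\text{ mismatched})\le\Delta/g(1/2)+\Delta/g(2)\le9\Delta$. Writing $\Pr$ for the joint law with the real transcript, we obtain

$$\Pr(\hat W\text{ mismatched})\le36u^2.\tag{10}$$

*Step 4: low and high prefixes.* If $w$ is low because of $j$, then $q(w)\le q_j(w)\tilde q_{-j}(w)/\Lambda$. Summing over stopped transcripts and over $j$ gives $\hat Q(\text{low})\le R/\Lambda=u$.

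Let $F_{\rm low}$ be the event that $W$ has a high or low prefix and that the first such prefix is low. Define $F_{\rm high}$ in the same way. On $F_{\rm low}$, the stopped transcript is low or mismatched. By (9) and (10),

$$\Pr(F_{\rm low})\le u+\sqrt2\,u+36u^2.\tag{11}$$

Both events depend only on $(C,\tilde C,W)$, and exchanging $C$ with $\tilde C$ exchanges them. By Pinsker's inequality, the law of this triple is within $\sqrt{I(W;C)/2}$ of the product of its three marginals. That product is invariant under the exchange. Since $I(W;C)\le I(W;D)$,

$$\Pr(F_{\rm high})\le\Pr(F_{\rm low})+\sqrt{2I(W;D)}.\tag{12}$$

*Step 5: conclusion.* An unmarked $\hat W$ is a complete transcript, so

$$\mathrm{TV}(P,Q)\le\mathrm{TV}(\hat P,\hat Q)+P(\hat W\text{ marked}).$$

If $\hat W$ is marked, then it is mismatched or one of $F_{\rm low},F_{\rm high}$ occurs. Combining (9)–(12),

$$E\,\mathrm{TV}(P,Q)\le(2+3\sqrt2)u+108u^2+\sqrt{2I(W;D)}.$$

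The first two terms sum to at most $15u$ because $u<1/15$. $\square$

**Proof of Theorem 4.**

Write $h=\tanh\lambda$ and let $\mu$ be any working prior. The posterior $\mu_z$ given $z=(u,y)$ satisfies

$$\frac{d\mu_z}{d\mu}(\theta)=e^{\lambda y\theta_u-K(\lambda)},\qquad K(t)=\log E_\mu e^{ty\theta_u}.$$

Since $K''\le1$, the function $t^2/2-K(t)$ is convex and vanishes at zero. Hence, for $\gamma>1$,

$$\log E_\mu(d\mu_z/d\mu)^\gamma=K(\gamma\lambda)-\gamma K(\lambda)\le\gamma(\gamma-1)\lambda^2/2.\tag{13}$$

Dividing by $\gamma-1$ and letting $\gamma\downarrow1$ gives $\mathrm{KL}(\mu_z\,\|\,\mu)\le\lambda^2/2$.

Consider one machine in a reference experiment where $Z$ is uniform on its $e^b$ values and $D\sim\mu_Z^{\otimes m}$. Let $E_0$ be its expectation, $Q_0$ the law of $D$, and $p(z\mid D)$ the conditional law of $Z$. The law $Q_\theta$ of $D$ under $\theta$ satisfies

$$\frac{dQ_\theta}{dQ_0}=1+hg_\theta,\qquad g_\theta=\sum_u\theta_u\{p(u,1\mid D)-p(u,-1\mid D)\},$$

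with $|g_\theta|\le1$ and $g_{-\theta}=-g_\theta$. The average of $E_0g_\theta^2$ over uniform $\theta$ is

$$v=E_0\sum_u\{p(u,1\mid D)-p(u,-1\mid D)\}^2.$$

We bound $v$ in two ways. The mutual information of $Z$ and $D$ in the reference experiment is at most $m\lambda^2/2$, so Pinsker's inequality gives

$$v\le E_0\|p(\cdot\mid D)-\mathrm{Uniform}\|_1^2\le m\lambda^2.\tag{14}$$

Next, as in Arimoto's strong converse [21], bound a maximum by an $\ell_\gamma$ norm and apply Jensen's inequality and (13):

$$v\le E_0\max_zp(z\mid D)=e^{-b}\int\max_z\frac{d\mu_z^{\otimes m}}{d\mu^{\otimes m}}\,d\mu^{\otimes m}\le\exp\left\{-(\gamma-1)\Big(\frac b\gamma-\frac{m\lambda^2}2\Big)\right\}.\tag{15}$$

*Proof of 1.* Take $\lambda=10^{-2}\min\{\sqrt{b/m},R^{-1/2}\}$. By (14), and (15) with $\gamma=2$,

$$v\le\min\{10^{-4}b,e^{-b/4}\}\le10^{-2}\sqrt{be^{-b/4}}\le0.02.$$

In any experiment, the best success probability is $1/2$ plus half the average total variation between the laws at $\theta$ and $-\theta$.

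For the draws, the Hellinger affinity of $Q_\theta$ and $Q_{-\theta}$ is $E_0\sqrt{1-h^2g_\theta^2}\ge1-h^2E_0g_\theta^2$. Affinities multiply over machines, and $\mathrm{TV}^2\le1-(\text{affinity})^2$. So the average total variation is at most $h\sqrt{2Rv}\le0.2\,h\sqrt R$.

For the data, let $S=\sum_jY_j\theta_{U_j}$ and $t=\arctan R^{-1/2}$. Then $E_{\pm\theta}e^{itS}=(\cos t\pm ih\sin t)^R$. This number has modulus at least $(1+1/R)^{-R/2}\ge e^{-1/2}$. Its argument is $\pm R\arctan(h/\sqrt R)$, whose size lies between $\frac\pi4h\sqrt R$ and $1$. The test function $\sin(tS)$ therefore shows that the total variation is at least $e^{-1/2}h\sqrt R/2\ge0.3\,h\sqrt R$.

The success probabilities differ by at least $0.05\,h\sqrt R$. Since $h\ge\lambda/2$, the claim follows.

*Proof of 2.* Take $\lambda=2(1-\varepsilon)\nu_0$. For large $m/b$ we have $h/2>\nu:=(1-2\varepsilon)\nu_0$. From each pair, keep the member $\theta$ for which $\sum_jY_j\theta_{U_j}$ is positive, breaking ties arbitrarily. At the truth this sum has mean $hR$, and replacing $\nu R$ messages changes it by at most $2\nu R$. By Hoeffding's inequality, the rule is $(\nu,e^{-R(h-2\nu)^2/2})$-robust at every $\theta$.

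On the other hand, $m\lambda^2/2=(1-\varepsilon)^2b$, so (15) with $\gamma=1/(1-\varepsilon)$ gives $v\le e^{-\varepsilon^2b}$. For large $b$, some $\theta$ therefore has

$$\mathrm{TV}(Q_\theta,Q_{-\theta})=hE_0|g_\theta|\le2\nu_0e^{-\varepsilon^2b/2}\le\varepsilon\nu_0/4.$$

Couple the draws under $\theta$ and $-\theta$ maximally, machine by machine, with the same randomness for the aggregator. By Markov's inequality, with probability at least $3/4$ they differ on at most $\varepsilon\nu_0R$ machines. An aggregator that is $(\varepsilon\nu_0,1/4)$-robust at both points would then, with probability at least $1/4$, output a set containing both $\theta$ and $-\theta$. This is impossible. $\square$
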